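\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\rev}{\textnormal{\textsc{Rev}}}
\newcommand{\srev}{\textnormal{\textsc{SRev}}}
\newcommand{\brev}{\textnormal{\textsc{BRev}}}
\newcommand{\core}{\textnormal{\textsc{Core}}}
\newcommand{\tail}{\textnormal{\textsc{Tail}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Simple Mechanisms for a Subadditive Buyer with Independent Items:\\
A 4.9-Approximation and a Separation from Additive Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
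We study the revenue of simple mechanisms for a single buyer whose valuation is monotone and subadditive over independent items. Rubinstein and Weinberg proved that the better of item pricing and grand bundling is a $338$-approximation to the optimal revenue, and Cai and Zhao lowered the factor to $40$. We lower it to $4.9$. This also improves the factor $11$ known for buyers who are additive up to downwards-closed constraints. The proof bounds the payment of each type separately, using a discount that adapts to the type.

We then show that the factor for this class is at least $2+\ln 2>2.69$. Since Huang has proved a factor below $2.65$ for additive buyers with independent items, simple mechanisms are strictly less effective for subadditive buyers in the worst case. We also consider bounds of the form $\rev\le\alpha\,\srev+\beta\,\brev$ for subadditive buyers with independent items, where $\srev$ and $\brev$ are the revenues of item pricing and grand bundling. When the other coefficient may be any constant, the infimum of the valid $\alpha$ is $1$ and the infimum of the valid $\beta$ is $1+\ln 2$.
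\end{abstract}

\section{Introduction}

Suppose a seller has $n$ items and faces one buyer, whose valuation for sets of items is drawn from a known distribution $D$. With one item, a posted price maximizes revenue~\cite{Myerson}. With several, the optimal revenue $\rev$ may require a complicated menu of lotteries, and a long line of work asks how much is lost by using something simple. The two standard candidates are to put a price on each item, with best revenue $\srev$, and to put one price on the grand bundle, with best revenue $\brev$. For an additive buyer with independent values, Babaioff et al.~\cite{BILW}, building on~\cite{HN,LY}, showed that the better of the two is a $6$-approximation. After further improvements~\cite{MS,GH}, Huang~\cite{Huang} recently placed the worst-case ratio between $2.11$ and $1+\pi^2/6<2.645$.

Far less is known once the items are substitutes. Rubinstein and Weinberg~\cite{RW} introduced valuations that are \emph{subadditive over independent items} and proved that $\rev\le 314\,\srev+24\,\brev$ for them. Cai and Zhao~\cite{CZ} improved this to $24\,\srev+16\,\brev$.\footnote{In~\cite{CZ} the buyer facing item prices may purchase at most one item. Our upper bounds hold under that convention too; see Lemma~\ref{lem:pricing}.} To our knowledge, their factor $40$ is the best known, and the best known lower bound is the $2.11$ inherited from additive buyers. We bring the two bounds within a factor of two of each other.

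\begin{informal}
For a single buyer whose valuation is subadditive over independent items, $\rev\le 4.9\max\{\srev,\brev\}$. The constant cannot be replaced by any number smaller than $2+\ln 2\approx 2.693$.
\end{informal}

The model is defined in Section~\ref{sec:prelim}. The upper bound improves the known guarantee for each of the following classes, always with independent items.
\begin{itemize}
\item Additive up to a downwards-closed constraint, where the factor was $11$~\cite{CZ}, and before that $31.1$~\cite{CM}.
\item Submodular, fractionally subadditive (XOS) and general subadditive valuations, where the factor was $40$~\cite{CZ}.
\end{itemize}
It does not improve the specialized factors for additive buyers~\cite{Huang} or for unit-demand buyers, where Jin and Lu~\cite{JL} obtain $3$.

Huang's additive bound has the form $\rev\le\srev+\frac{\pi^2}{6}\brev$. Our second result says how close a subadditive buyer comes to each of these two coefficients.

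\begin{informal}
Among the pairs of constants $(\alpha,\beta)$ such that $\rev\le\alpha\,\srev+\beta\,\brev$ for every single buyer who is subadditive over independent items, the infimum of $\alpha$ is $1$ and the infimum of $\beta$ is $1+\ln 2$.
\end{informal}

We approach the two infima by different pairs, and do not claim that they can be approached together.

\subsection{Challenges of Small Constants}

The sharp additive arguments use the following fact: once the other values are fixed, a truthful mechanism induces a truthful one-item mechanism for item $i$. For a subadditive buyer, the private information about item $i$ is not a single number. It can affect the marginal value of $i$ differently for every set, and the seller can exploit this. Our lower bound shows that the additive guarantee itself fails, and not only its proof.

The analyses in~\cite{RW,CZ} handle the difficulty by passing to a valuation that is additive across a partition of the items. They protect incentives by discounting all prices by one half, and then bound the resulting terms one at a time. Every later loss, whether from a concentration inequality or from competition among the items, is multiplied by the loss from the discount. To reach a small constant, we need to avoid paying these losses on ordinary types.

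\subsection{Techniques}

We keep the three-step plan of the core-tail framework~\cite{LY,RW}, but change what the core and the tail are.

\paragraph{A Pointwise Decomposition.}
Fix a menu and an item $i$. We compare the buyer with an imaginary buyer who values only item $i$, and to whom the menu looks like a random posted price. Their values for any lottery differ by at most $v([n]\setminus\{i\})$. This bounds the real buyer's payment for every item $i$ and every discount rate at once. No discounted mechanism is ever run, so we may choose both the item and the rate after seeing the type. We may also cap the resulting bound at $v([n])$. Discounting a menu to absorb a perturbation is the idea behind the approximate marginal mechanism of~\cite{RW}; see also~\cite{HNroot}, and~\cite{CTT} for integrating over price scalings. Singling out one item for each type goes back to~\cite{CMS,CDW,CZ}.

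\paragraph{Bounding the Core.}
Our core is governed by the value that remains after deleting the item whose deletion hurts most. For this value to exceed $2a$, two disjoint sets of items must each be worth more than $a$. A stopping-time argument in the style of Hoffmann-J{\o}rgensen~\cite{HJ} and Klass and Nowicki~\cite{KN} turns this into a quadratically decaying bound in terms of $\brev$ alone.

\paragraph{Bounding the Tail.}
The rest of the payment is an average of posted-price profits for a seller with a production cost. For the right cost, one item pricing recovers the sum of the optimal profits over all items. These are the uniform virtual prices of~\cite{CHK,CHMS}, analyzed as in the threshold prophet inequality~\cite{SC}. The discount for item $i$ depends only on the other items, so we pay only its average price.

\paragraph{The Lower Bound.}
By an inequality of Talagrand~\cite{Tal}, a subadditive buyer with tiny single-item values has a grand-bundle value that is essentially confined to an interval $[a,2a]$. We construct a buyer whose grand-bundle value has nearly the equal-revenue distribution on $[1,2]$, whose mean is $1+\ln 2$. Pricing sets by their size extracts almost all of this value. Item pricing extracts almost none of it, because the number of items that the buyer needs is spread over many scales. One rare and valuable item then adds $1$ to the ratio. Combining a part that favors bundling with a part that favors separate sales is also the plan of the additive lower bound in~\cite{Rub}.

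\subsection{Discussion, Related Work and Open Problems}

Hart and Reny~\cite{HR} showed that raising the buyer's values can lower the optimal revenue. Rubinstein and Weinberg~\cite{RW} observed that guarantees for simple mechanisms limit this effect. Through their argument, our main theorem shows that the loss is at most a factor $4.9$ when both distributions are subadditive over independent items (Section~\ref{sec:mono}).

All of our results concern one buyer. For several subadditive buyers, see~\cite{CZ,CCW}; it would be interesting to know whether a type-dependent discount helps there. For one buyer, the worst-case ratio remains open between $2+\ln 2$ and $4.9$. Our lower bound relies on the failure of concentration for general subadditive functions, so it leaves open whether XOS buyers are harder than additive ones.

\section{Preliminaries}\label{sec:prelim}

There is one risk-neutral buyer with quasi-linear utility. A mechanism assigns to each type a lottery $\phi$ over subsets of $[n]$ and a price $p$. We write $v(\phi)=\E_{S\leftarrow\phi}[v(S)]$, and $\phi_i$ for the probability that $\phi$ awards item $i$. The \emph{menu} consists of all pairs $(\phi,p)$ that the mechanism assigns, together with $(\emptyset,0)$. Mechanisms are truthful and individually rational: the pair assigned to each type maximizes $v(\phi)-p$ over the menu. Valuations and payments are measurable functions of the type. We write $y_+=\max\{y,0\}$.

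\subsection{Subadditive valuations over independent items}

\begin{defn}[\cite{RW}]
A distribution $D$ over valuations $v:2^{[n]}\to\mathbb{R}$, normalized by $v(\emptyset)=0$, is \emph{subadditive over independent items} if $v$ is determined by a type $x=(x_1,\dots,x_n)$ such that:
\begin{enumerate}
\item $x_1,\dots,x_n$ are independent;
\item $v(S)$ depends only on $(x_i)_{i\in S}$;
\item $v(S)\le v(S\cup T)\le v(S)+v(T)$ for all $S,T$.
\end{enumerate}
\end{defn}

We do not assume that values are bounded or that distributions are continuous.

\subsection{Notation}

\begin{itemize}
\item $V_i=v(\{i\})$, $W=v([n])$ and $W_i=v([n]\setminus\{i\})$. Note that $V_i$ and $W_i$ are independent.
\item $C=\min_i W_i$: the smallest value that can remain after one item is deleted.
\item $\rev(D)$: the supremum of the expected payment over all mechanisms.
\item $\srev(D)$: the supremum of the revenue over item prices in $[0,\infty]$, when the buyer purchases a utility-maximizing set. Our results hold for every tie-breaking rule.
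\item $B=\brev(D)=\sup_{t}t\Pr[W\ge t]$.
\item $r_i(s)=\sup_{\pi\ge0}(\pi-s)_+\Pr[V_i>\pi]$: the monopoly profit from item $i$ at production cost $s\ge0$.
\item $\sigma=\sigma(D)$: the solution of $\sum_i r_i(\sigma)=\sigma$.
\end{itemize}

Our upper bounds are trivial if $B\in\{0,\infty\}$, so we assume $0<B<\infty$. Each $r_i$ is nonincreasing, $1$-Lipschitz and at most $B$, and some $r_i(0)$ is positive. Hence $\sigma$ exists, is unique and is positive. It plays the role of the proxy $\srev^*$ in~\cite{RW}.

The definition of $B$ gives $\Pr[W>t]\le\min\{1,B/t\}$. Consequently, for $T\ge B$ and for every nondecreasing $g\ge0$,
\begin{equation}\label{eq:B}
\E[\min\{W,T\}]\le B\left(1+\ln\frac TB\right)
\qquad\text{and}\qquad
\E[g(W)]\le\int_0^1 g(B/u)\,du .
\end{equation}
Similarly, the definitions of $r_i$ and $\sigma$ give, for every $y>\sigma$,
\begin{equation}\label{eq:sigma}
\Pr[V_i\ge y]\le\frac{r_i(\sigma)}{y-\sigma}
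\qquad\text{and}\qquad
\sum_i\Pr[V_i\ge y]\le\frac{\sigma}{y-\sigma}.
\end{equation}

We end the preliminaries by checking that $\sigma$ is a lower bound on $\srev$. This is the threshold argument of~\cite{SC,CHMS}, applied to a subadditive buyer.

\begin{lemma}\label{lem:pricing}
Let $D$ be subadditive over independent items and let $s\ge0$. Any finite item prices $\pi_i\ge s$ with $\sum_i(\pi_i-s)\Pr[V_i>\pi_i]\ge s$ earn at least $s$. In particular, $\srev(D)\ge\sigma(D)$. The same holds if the buyer may purchase at most one item.
\end{lemma}

\begin{proof}
Let $A=\{i:V_i>\pi_i\}$ and $Q=\Pr[A=\emptyset]$. If $A\ne\emptyset$, the buyer can obtain positive utility. By subadditivity, no set disjoint from $A$ gives positive utility, so she purchases an item of $A$. Thus she pays at least $s$ when $A\neq\emptyset$, and at least $\pi_i$ when $A=\{i\}$. Independence gives $\Pr[A=\{i\}]\ge Q\Pr[V_i>\pi_i]$. The revenue is therefore at least
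\[
s(1-Q)+Q\sum_i(\pi_i-s)\Pr[V_i>\pi_i]\ge s .
\]
For every $s<\sigma$ we have $\sum_i r_i(s)\ge\sigma>s$, so suitable prices exist.
\end{proof}

\section{Main Result: A 4.9-approximation for a subadditive buyer}\label{sec:main}

\begin{theorem}\label{thm:main}
If $D$ is subadditive over independent items, then
\[
\rev(D)\le 1.618\,\sigma(D)+3.273\,\brev(D)\le 4.9\max\{\srev(D),\brev(D)\}.
\]
Suppose in addition that each $V_i$ has an explicitly given distribution with finite support, and that $W$ can be sampled. Then for any $\rho\in(0,1/2)$, a polynomial-time algorithm using $O(\log(1/\rho))$ samples finds, with probability at least $1-\rho$, an item pricing or a grand-bundle price that earns at least $\rev(D)/4.9$.
\end{theorem}

\subsubsection*{Proof outline}

Section~\ref{sub:dec} splits the revenue of any mechanism into a core and a tail, given a \emph{discount rule} $d:[0,\infty)\to(0,1)$. Larger discounts make the core smaller and the tail larger. Sections~\ref{sub:core} and~\ref{sub:tail} bound the two parts for the rule
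\begin{equation}\label{eq:rule}
d^*(w)=\min\left\{\frac78,\ \max\left\{\frac16,\ \frac{w}{6B}\right\}\right\}.
\end{equation}
Section~\ref{sub:prices} finds the prices. Throughout, $D$ is subadditive over independent items.

\subsection{Pointwise Core Decomposition}\label{sub:dec}

Fix a mechanism. For each item $i$ and each $z\ge0$, let
\[
U_i(z)=\sup\{z\phi_i-p:(\phi,p)\text{ is in the menu}\}.
\]
This is the utility of a buyer who values item $i$ at $z$ and cares about nothing else. It is finite, because $-p$ is at most the utility of any fixed type. It is also convex, nondecreasing and $1$-Lipschitz, with $U_i(0)\ge0$. Its right derivative is therefore the distribution function of a random variable $P_i\in[0,\infty]$, which we take to be independent of the type, and
\begin{equation}\label{eq:U}
U_i(z)=U_i(0)+\E[(z-P_i)_+].
\end{equation}
For $\epsilon\in(0,1)$ define
\[
K_i(\epsilon)=\frac1\epsilon\,\E_{P_i}\Big[\big(\min\{V_i,P_i\}-(1-\epsilon)P_i-\epsilon\sigma\big)_+\Big],
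\]
where the integrand is $0$ if $P_i=\infty$. Note that $K_i(\epsilon)$ is nonnegative and depends on the type only through $V_i$.

\begin{lemma}[``Pointwise Marginal Mechanism'']\label{lem:point}
For every type, every item $i$ and every $\epsilon\in(0,1)$, the payment $p$ of that type satisfies
\[
p\le\sigma+\frac{W_i}{\epsilon}+K_i(\epsilon).
\]
\end{lemma}

\begin{proof}
Let $(\phi,p)$ be the pair assigned to the type, and let $\lambda=1-\epsilon$. Monotonicity and subadditivity give, for every set $S$,
\[
V_i\cdot\one[i\in S]\le v(S)\le W_i+V_i\cdot\one[i\in S].
\]
By the first inequality and truthfulness, the buyer's utility is at least $U_i(V_i)$. By the second, it is at most $W_i+V_i\phi_i-p$. Hence
\[
U_i(V_i)\le W_i+V_i\phi_i-p.
\]
Since $(\phi,p)$ is in the menu, we also have $V_i\phi_i-\lambda p\le\lambda U_i(V_i/\lambda)$. Add these two inequalities, and then use~\eqref{eq:U} and $U_i(0)\ge0$:
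\[
\epsilon p\le W_i+\lambda U_i(V_i/\lambda)-U_i(V_i)
\le W_i+\E_{P_i}\big[(V_i-\lambda P_i)_+-(V_i-P_i)_+\big].
\]
The last integrand equals $(\min\{V_i,P_i\}-\lambda P_i)_+$, which is at most $\epsilon\sigma+(\min\{V_i,P_i\}-\lambda P_i-\epsilon\sigma)_+$. Divide by $\epsilon$.
\end{proof}

\begin{lemma}[``Pointwise Core Decomposition'']\label{lem:dec}
For every nondecreasing discount rule $d$, the revenue of the mechanism is at most $\core(d)+\tail(d)$, where
\[
\core(d)=\E\left[\min\left\{W,\ \sigma+\frac{C}{d(C)}\right\}\right],
\qquad
\tail(d)=\sum_i\E\big[K_i(d(W_i))\big].
\]
\end{lemma}

\begin{proof}
For each type, apply Lemma~\ref{lem:point} to an item $i$ with $W_i=C$, using $\epsilon=d(W_i)$. Individual rationality also gives $p\le W$. Since every $K_j$ is nonnegative,
\[
p\le\min\{W,\sigma+C/d(C)\}+\sum_jK_j(d(W_j)).
\]
Take expectations.
\end{proof}

\subsection{Core}\label{sub:core}

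For $q\in[0,1]$ let
\[
\psi(q)=q+(1-q)\ln(1-q)=\sum_{k\ge2}\frac{q^k}{k(k-1)},
\]
so that $\psi(1)=1$. The series shows that $\psi$ is increasing and that $\psi(q)\le q^2$. If a Poisson variable is at least $1$ with probability $q$, then it is at least $2$ with probability $\psi(q)$. The next lemma adapts the stopping-time argument of~\cite{HJ} and the Poisson comparison of~\cite{KN} to set functions. The same function $\psi$ arises in~\cite{Huang} from an entropy inequality.

\begin{lemma}\label{lem:delete}
For every $a\ge0$, $\Pr[C>2a]\le\psi(\Pr[W>a])$. In particular, $\Pr[C>t]\le\psi(2B/t)$ for $t\ge2B$.
\end{lemma}

\begin{proof}
Let $F_i=\Pr[v(\{1,\dots,i\})\le a]$, so that $1=F_0\ge F_1\ge\dots\ge F_n=\Pr[W\le a]$. If $F_n=0$ there is nothing to prove, so assume $F_n>0$.

Let $\tau$ be the first index $i$ with $v(\{1,\dots,i\})>a$, if there is one. The event $\tau=i$ has probability $F_{i-1}-F_i$ and depends only on $x_1,\dots,x_i$. Write $R_i=v(\{i+1,\dots,n\})$, which is independent of $x_1,\dots,x_i$. If $C>2a$, then $\tau$ exists, and
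\[
2a<W_\tau\le v(\{1,\dots,\tau-1\})+R_\tau\le a+R_\tau .
\]
Thus $R_\tau>a$. On the other hand, monotonicity and independence give $F_n\le F_i\Pr[R_i\le a]$. Therefore
\[
\Pr[C>2a]\le\sum_{i=1}^n(F_{i-1}-F_i)\left(1-\frac{F_n}{F_i}\right)
\le\int_{F_n}^1\left(1-\frac{F_n}{z}\right)dz
=\psi(1-F_n).
\]
The second inequality holds because $1-F_n/z\ge1-F_n/F_i$ for $z\in[F_i,F_{i-1}]$.
\end{proof}

\begin{proposition}\label{prop:core}
$\core(d^*)\le\sigma/7+3.273\,B$.
\end{proposition}

\begin{proof}
By~\eqref{eq:rule}, $w/d^*(w)\le\max\{6B,8w/7\}$ for all $w\ge0$. Hence
\[
\core(d^*)\le\E[\min\{W,\sigma+6B\}]+\frac87\,\E\left[\left(C-\frac{21B}{4}\right)_+\right].
\]
By~\eqref{eq:B} and the tangent to the logarithm at $7$, the first term is at most
\[
B\left(1+\ln\left(6+\frac\sigma B\right)\right)\le\frac\sigma7+\left(\frac67+\ln7\right)B .
\]
For the second term, apply Lemma~\ref{lem:delete} and substitute $q=2B/t$. With $y=8/21$, the term is at most
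\[
\frac87\int_{21B/4}^\infty\psi(2B/t)\,dt
=\frac{16B}{7}\int_0^{y}\frac{\psi(q)}{q^2}\,dq
=\frac{16B}{7}\sum_{k\ge2}\frac{y^{k-1}}{k(k-1)^2}.
\]
The sum is at most $\frac y2+\frac{y^2}{12}+\frac{y^3}{36(1-y)}<0.2051$, so the second term is at most $0.469B$. Finally, $\frac67+\ln7+0.469<3.273$.
\end{proof}

\subsection{Tail}\label{sub:tail}

The price of using discount $\epsilon$ is the increasing function
\[
c(\epsilon)=\frac1\epsilon\ln\frac1{1-\epsilon}=\sum_{k\ge0}\frac{\epsilon^k}{k+1}.
\]

\begin{lemma}\label{lem:tail}
For every nondecreasing discount rule $d$, $\tail(d)\le\sigma\cdot\E[c(d(W))]$.
\end{lemma}

\begin{proof}
First fix $\epsilon$ and a value of $P_i$. If $P_i\le\sigma$ or $P_i=\infty$, the integrand in $K_i(\epsilon)$ vanishes. Otherwise, with $y=P_i-\sigma>0$, it equals
\[
\big(\min\{V_i-\sigma,y\}-(1-\epsilon)y\big)_+=\int_{(1-\epsilon)y}^{y}\one[V_i>\sigma+z]\,dz .
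\]
By~\eqref{eq:sigma}, its expectation over $V_i$ is at most $\int_{(1-\epsilon)y}^y r_i(\sigma)\,dz/z=r_i(\sigma)\ln\frac1{1-\epsilon}$. Averaging over $P_i$ gives $\E[K_i(\epsilon)]\le c(\epsilon)\,r_i(\sigma)$.

Since $W_i$ is independent of $V_i$, we may condition on $W_i$ and apply this with $\epsilon=d(W_i)$. Using $W_i\le W$, we get
\[
\E[K_i(d(W_i))]\le r_i(\sigma)\,\E[c(d(W_i))]\le r_i(\sigma)\,\E[c(d(W))].
\]
Sum over $i$, recalling that $\sum_ir_i(\sigma)=\sigma$.
\end{proof}

\begin{proposition}\label{prop:tail}
$\tail(d^*)\le1.475\,\sigma$.
\end{proposition}

\begin{proof}
We have $d^*(B/u)=7/8$ for $u\le4/21$, and $d^*(B/u)=1/(6u)$ for $4/21\le u\le1$. By~\eqref{eq:B} and the substitution $\epsilon=1/(6u)$,
\[
\E[c(d^*(W))]\le\frac4{21}\,c(7/8)+\frac16\int_{1/6}^{7/8}\frac{-\ln(1-\epsilon)}{\epsilon^3}\,d\epsilon .
\]
The integrand has antiderivative $\frac{\ln(1-\epsilon)}{2\epsilon^2}-\frac1{2\epsilon}+\frac12\ln\frac{\epsilon}{1-\epsilon}$. So the right-hand side equals
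\[
\frac16\left(\frac{32}{49}\ln8+\frac12\ln35+18\ln\frac65+\frac{17}{7}\right)
<\frac{1.359+1.778+3.282+2.429}{6}<1.475 .
\]
Now apply Lemma~\ref{lem:tail}.
\end{proof}

Since $1.475+1/7<1.618$, the first inequality of Theorem~\ref{thm:main} follows from Lemma~\ref{lem:dec} and Propositions~\ref{prop:core} and~\ref{prop:tail}. The second follows from Lemma~\ref{lem:pricing}.

\subsection{Finding the Prices}\label{sub:prices}

The best bundle price might sell too rarely to be seen in samples. In that case, item pricing is almost as good.

\begin{lemma}\label{lem:rare}
Let $0<\theta<1/6$. Either $\sigma\ge(1-6\theta)B$, or some bundle price earns $B$ and sells with probability at least $\theta^3$.
\end{lemma}

\begin{proof}
Assume $\sigma<(1-6\theta)B$, and let $t\ge B/\theta^3$. Then $(1-\theta)t-\sigma\ge(1-2\theta)t$. Since $W\le C+\max_iV_i$, inequality~\eqref{eq:sigma} and Lemma~\ref{lem:delete} give
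\[
t\Pr[W\ge t]\le t\sum_i\Pr[V_i\ge(1-\theta)t]+t\Pr[C>\theta t]\le\frac{\sigma}{1-2\theta}+4\theta B .
\]
The right-hand side does not depend on $t$, and it is smaller than $B$ because $1-6\theta\le(1-2\theta)(1-4\theta)$. So $B$ is the supremum of $t\Pr[W\ge t]$ over $[0,B/\theta^3]$. By upper semicontinuity it is attained at some $t$ in this interval, and that price sells with probability $B/t\ge\theta^3$.
\end{proof}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:main}]
Let $\theta=10^{-4}$. Each $r_i$ is the maximum of $0$ and one explicit affine function per support point, so $\sigma$ can be computed in polynomial time. Let $\pi_i$ maximize $(\pi-\sigma)\Pr[V_i\ge\pi]$ over $\pi\ge\sigma$. The item prices $\pi_i-\theta\sigma$ satisfy Lemma~\ref{lem:pricing} with $s=(1-\theta)\sigma$, and so earn at least that much.

By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, with probability at least $1-\rho$, a set of $O(\theta^{-8}\log(1/\rho))$ samples estimates $\Pr[W\ge t]$ within $\theta^4$ for all $t$ simultaneously. Among the prices with empirical sale frequency at least $\theta^3/2$, take one with the largest empirical revenue $\widehat B$. Its true revenue is at least $(1-2\theta)\widehat B$. In the second case of Lemma~\ref{lem:rare}, $\widehat B\ge(1-\theta)B$. So in both cases $\max\{\sigma,\widehat B\}\ge(1-6\theta)\max\{\sigma,B\}$.

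Output this bundle price if $\widehat B\ge\sigma$, and the item prices otherwise. The revenue is at least $(1-8\theta)\max\{\sigma,B\}\ge(1-8\theta)\rev/4.891\ge\rev/4.9$.
\end{proof}

\section{Subadditive Buyers are Harder than Additive Buyers}\label{sec:lower}

Huang~\cite[Theorem 1.2]{Huang} proved that $\rev\le\srev+\frac{\pi^2}{6}\brev$ for an additive buyer with independent nonnegative values. Since $1+\ln2>\pi^2/6$, the next theorem shows that neither this inequality nor the ratio it implies extends to subadditive buyers.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there are finitely supported distributions $D$ and $D'$, both subadditive over independent items, such that:
\begin{enumerate}
\item $\srev(D)\le\eta$, $\brev(D)\le1+\eta$ and $\rev(D)\ge1+\ln2-\eta$;
\item $\max\{\srev(D'),\brev(D')\}\le1+\eta$ and $\rev(D')\ge2+\ln2-\eta$.
\end{enumerate}
Both lower bounds on $\rev$ are achieved by deterministic mechanisms.
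\end{theorem}

\subsection{The distribution}

Fix $q\in(0,1/2)$ and an integer $L$ with $(1-q)^L\le q$. Let $z>0$ be the number that a standard Gaussian exceeds with probability $q$. The construction has one more integer parameter $k$, which we assume to be large. All $o(1)$ terms refer to $k\to\infty$ with $q$ and $L$ fixed. For $\ell=1,\dots,L$ set
\[
\mu_\ell=k^{4^\ell},\qquad
M_\ell=\lceil\mu_\ell+z\sqrt{\mu_\ell}\rceil,\qquad
g_\ell=1-(1-q)^{L-\ell+1},\qquad
b_\ell=\min\{2,1/g_\ell\}-1 .
\]
Also set $M_0=k$, $b_0=0$ and $g_{L+1}=0$. Then $0=b_0\le b_1\le\dots\le b_L\le1$.

There are $n=k^{4^{L+1}}$ items and $L$ \emph{colors}. The private information $x_i$ is the set of colors of item $i$. Each item has color $\ell$ with probability $\mu_\ell/n$, independently across items and colors. Let $N_\ell(S)$ be the number of items of color $\ell$ in $S$, and let $N_\ell=N_\ell([n])$. With $H_m$ denoting the $m$th harmonic number and $H_0=0$, define $v(S)=f(|S|)+h(S)$, where
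\[
f(m)=\frac{H_{\min\{m,k\}}}{H_k},
\qquad
h(S)=\max_{1\le\ell\le L}\left(b_\ell-\frac{(M_\ell-N_\ell(S))_+}{k}\right)_+ .
\]
In words, any $k$ items are worth $1$, and $M_\ell$ items of color $\ell$ earn a bonus $b_\ell$. The $\ell$th term of $h(S)$ can be positive only if
\begin{equation}\label{eq:positive}
N_\ell(S)>M_\ell-k\ge2k .
\end{equation}
Let $D$ be the distribution of $v$.

\begin{lemma}
$D$ is subadditive over independent items.
\end{lemma}

\begin{proof}
Only subadditivity needs an argument. The function $f$ is concave and nondecreasing with $f(0)=0$. This settles the case $h(S\cup T)=0$, and also gives $f(m)\ge\min\{1,m/k\}$.

If $h(S\cup T)>0$, then by~\eqref{eq:positive} we may assume $|S|\ge k$, so that $f(|S\cup T|)=f(|S|)$. The function $h$ takes values in $[0,1]$, and one item changes it by at most $1/k$. Hence
\[
v(S\cup T)-v(S)\le\min\{1,|T|/k\}\le f(|T|)\le v(T). \qedhere
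\]
\end{proof}

Call color $\ell$ \emph{active} if $N_\ell\ge M_\ell$, and \emph{nearly active} if $N_\ell>M_\ell-k$. The $N_\ell$ are independent binomial variables with mean $\mu_\ell$ and variance $(1-o(1))\mu_\ell$, and $k=o(\sqrt{\mu_\ell})$. By the central limit theorem, each of the two events has probability $q+o(1)$. So the probability that one of the colors $\ell,\dots,L$ is active is $g_\ell+o(1)$, and the same holds for nearly active colors.

\subsection{Bundling and the optimal revenue}

\begin{lemma}\label{lem:lb-b}
$\brev(D)\le1+o(1)$.
\end{lemma}

\begin{proof}
A price $t\le1$ earns at most $1$, and a price above $1+b_L$ earns nothing. For any other price $t$, let $\ell$ be the least color with $1+b_\ell\ge t$. A sale requires one of the colors $\ell,\dots,L$ to be nearly active. The revenue is therefore at most $(1+b_\ell)(g_\ell+o(1))\le1+o(1)$.
\end{proof}

\begin{lemma}\label{lem:lb-r}
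A deterministic mechanism earns at least $(1-q)(1+\ln2-q)-o(1)$ from $D$.
\end{lemma}

\begin{proof}
For each $\ell=0,\dots,L$, offer every set of $M_\ell$ items at price $(1-q)(1+b_\ell)$. By~\eqref{eq:positive}, such a set is too small to get a bonus from any color above $\ell$. So its value is at most $1+b_\ell$, and it gives utility at most $q(1+b_\ell)$.

Let $\ell^*$ be the largest active color, or $0$ if there is none. The buyer gets utility $q(1+b_{\ell^*})>0$ from $M_{\ell^*}$ items of color $\ell^*$, or from any $k$ items if $\ell^*=0$. Every cheaper option gives strictly less. She therefore pays at least $(1-q)(1+b_{\ell^*})$.

Fix $t\in(1,2]$, and let $\ell\in\{1,\dots,L+1\}$ be least with $g_\ell\le1/t$. Then $1+b_{\ell^*}\ge t$ exactly when $\ell^*\ge\ell$, which has probability $g_\ell+o(1)$. The sequence $1,g_1,\dots,g_{L+1}$ decreases in steps of at most $q$, so $g_\ell\ge1/t-q$. Hence
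\[
\E[1+b_{\ell^*}]\ge1+\int_1^2\left(\frac1t-q\right)dt-o(1)=1+\ln2-q-o(1). \qedhere
\]
\end{proof}

\subsection{Item pricing}

The seller must set item prices without knowing the colors. We show that any prices are too low or too high for all colors but one.

\begin{lemma}\label{lem:lb-s}
$\srev(D)\le2q+o(1)$.
\end{lemma}

\begin{proof}
Fix prices $\pi_i\in[0,\infty]$. All the estimates below are uniform in these prices. Let $S$ be the purchased set. Its optimality gives, for each $i\in S$,
\begin{equation}\label{eq:marginal}
\pi_i\le v(S)-v(S\setminus\{i\})\le v(\{i\})\le1 .
\end{equation}
If $S\neq\emptyset$ and $h(S)=0$, the payment is thus at most $|S|\,(f(|S|)-f(|S|-1))\le1/H_k$.

If $h(S)>0$, \emph{charge} the payment to a color $\ell$ that attains the maximum in $h(S)$. Let $S'$ consist of the items of $S$ with color $\ell$. By~\eqref{eq:positive}, $|S'|>M_\ell-k$ and $v(S')=v(S)$. So the items of $S\setminus S'$ have price zero. Put
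\[
\bar\pi_i=\min\{\pi_i,1\},\qquad m=\frac1n\sum_i\bar\pi_i,\qquad X_\ell=\sum_{i\text{ of color }\ell}\bar\pi_i .
\]
By~\eqref{eq:marginal}, the payment equals $\sum_{i\in S'}\bar\pi_i$. At most $N_\ell-\mu_\ell+k$ items of color $\ell$ lie outside $S'$, and no set is worth more than $2$. So a payment charged to $\ell$ satisfies
\begin{equation}\label{eq:charged}
X_\ell-(N_\ell-\mu_\ell+k)\le\text{payment}\le\min\{X_\ell,2\}.
\end{equation}

Let $\ell_0$ be the least color with $\mu_{\ell_0}m>1/k$, or $L+1$ if there is none. We bound the expected charge to each color $\ell$.
\begin{itemize}
\item If $\ell<\ell_0$, it is at most $\E[X_\ell]=\mu_\ell m\le1/k$.
\item If $\ell=\ell_0$, it is at most $2q+o(1)$, since only a nearly active color can be charged.
\item If $\ell>\ell_0$, let $Y=X_\ell-N_\ell+\mu_\ell$. By~\eqref{eq:charged}, a charge requires $Y\le k+2$. The variance of $Y$ is at most $\sum_i(1-\bar\pi_i)^2\mu_\ell/n\le\mu_\ell$. Since $\sqrt{\mu_\ell}\ge\mu_{\ell_0}^2$ and $\mu_{\ell_0}\ge k^4$, its mean is
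\[
\mu_\ell m\ge\sqrt{\mu_\ell}\cdot\mu_{\ell_0}^2m\ge k^3\sqrt{\mu_\ell}.
\]
By Chebyshev's inequality, $\Pr[Y\le k+2]\le4/k^6$. So the expected charge is at most $8/k^6$.
\end{itemize}
In total, the revenue is at most $1/H_k+L/k+2q+o(1)+8L/k^6=2q+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part 1 follows from Lemmas~\ref{lem:lb-b}, \ref{lem:lb-r} and~\ref{lem:lb-s}, by taking $q$ small and then $k$ large.

For $D'$, add an independent item that is worth $k$ with probability $1/k$ and $0$ otherwise. Its value is added to the value of the other items, which preserves subadditivity. Under item pricing, the buyer's decision about the new item separates from the rest, so $\srev(D')\le\srev(D)+1$. A bundle price of at most $2$ earns at most $\brev(D)+2/k$. A higher price sells only when the new item is worth $k$, and earns at most $(k+2)/k$. Finally, offer the new item at price $(1-q)k$ alongside the menu of Lemma~\ref{lem:lb-r}, and let the buyer make the two choices separately. This adds $1-q$ to the revenue. Again take $q$ small and then $k$ large.
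\end{proof}

\section{The Optimal Coefficient of Each Simple Mechanism}\label{sec:coef}

Lemma~\ref{lem:point} is strong enough to bring either coefficient in Theorem~\ref{thm:main} arbitrarily close to its best possible value, at the expense of the other. Recall that $\sigma\le\srev$.

\begin{theorem}\label{thm:coef}
If $D$ is subadditive over independent items and $0<\epsilon\le1/3$, then
\begin{align}
\rev&\le(1+\epsilon)\,\sigma+\left(5+2\ln\frac1\epsilon\right)\brev,\label{eq:end-s}\\
\rev&\le\left(\frac{15}{\epsilon}\log_2\frac2\epsilon\right)\sigma+(1+\ln2+4\epsilon)\,\brev.\label{eq:end-b}
\end{align}
Conversely, if constants $\alpha,\beta\ge0$ satisfy $\rev\le\alpha\,\srev+\beta\,\brev$ for all such $D$, then $\alpha\ge1$ and $\beta\ge1+\ln2$.
\end{theorem}

\subsection{The coefficient of item pricing}

\begin{proof}[Proof of~\eqref{eq:end-s} and of $\alpha\ge1$]
Use the constant discount rule $d\equiv\epsilon$. By~\eqref{eq:B}, Lemma~\ref{lem:delete} and $\psi(q)\le q^2$,
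\begin{align*}
\core(d)&\le\E[\min\{W,\sigma+B/\epsilon^2\}]+\frac1\epsilon\,\E[(C-B/\epsilon)_+]\\
&\le B\left(1+\ln\left(\frac1{\epsilon^2}+\frac\sigma B\right)\right)+\frac1\epsilon\int_{B/\epsilon}^\infty\frac{4B^2}{t^2}\,dt
\le\left(5+2\ln\frac1\epsilon\right)B+\epsilon^2\sigma .
\end{align*}
By Lemma~\ref{lem:tail}, $\tail(d)\le c(\epsilon)\sigma$. For $\epsilon\le1/3$ we have $c(\epsilon)+\epsilon^2\le1+\frac\epsilon2+\frac32\epsilon^2\le1+\epsilon$. Lemma~\ref{lem:dec} now gives~\eqref{eq:end-s}.

For the converse we use a standard example (cf.~\cite{HN}). Take an additive buyer for whom item $i$ is worth $2^i$ with probability $2^{-i}$, and $0$ otherwise, independently. Then $\rev\ge\srev=n$. The event $W\ge t>0$ requires an item worth more than $t/2$, so $\brev\le4$. Letting $n\to\infty$ gives $\alpha\ge1$.
\end{proof}

\subsection{The coefficient of bundling}

Here we use a cutoff between core and tail items, as in~\cite{RW}, together with Talagrand's inequality for control by two points.

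\begin{theorem}[{\cite[Theorem 3.1.1]{Tal}}, with $q=2$]\label{thm:tal}
Let $x=(x_1,\dots,x_n)$ have independent coordinates, and let $G$ be a measurable set with $\Pr[x\in G]>0$. Define $\Delta(x)=\min_{y,y'\in G}|\{i:x_i\notin\{y_i,y'_i\}\}|$. Then $\E[2^{\Delta(x)}]\le\Pr[x\in G]^{-2}$.\footnote{The expectation is an outer expectation if $\Delta$ is not measurable. The statement for identically distributed coordinates implies the general one: take $n$ independent copies of $x$, and read $x_i$ from the $i$th copy.}
\end{theorem}

Let $t=(1+1/\epsilon)\sigma$, let $A=\{i:V_i>t\}$, and let $Z=v([n]\setminus A)$. By~\eqref{eq:sigma}, $\sum_i\Pr[i\in A]\le\epsilon$.

\begin{lemma}\label{lem:Z}
$\E[Z]\le(1+\ln2+\epsilon)B+2t\log_2(1+1/\epsilon)$.
\end{lemma}

\begin{proof}
Let $a=(1+\epsilon)B$, and let $G$ be the set of types with $W\le a$. Then $\Pr[x\in G]\ge\epsilon/(1+\epsilon)$. Given a type $x$, choose $y,y'\in G$ attaining $\Delta(x)$. The set of items on which $x$ agrees with $y$ has the same value to $x$ as to $y$, so it is worth at most $a$. The same holds for $y'$. There are $\Delta(x)$ other items, and those outside $A$ are worth at most $t$ each. Hence $Z\le2a+t\Delta(x)$. By Theorem~\ref{thm:tal} and Jensen's inequality,
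\[
\E[(Z-2a)_+]\le2t\log_2(1+1/\epsilon).
\]
Since $Z\le W$, inequality~\eqref{eq:B} gives $\E[\min\{Z,2a\}]\le(1+\ln2+\epsilon)B$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:end-b} and of $\beta\ge1+\ln2$]
Fix a mechanism. If $A=\emptyset$, then $p\le W=Z$, and we set $R=0$. Otherwise, let $i$ maximize $V_i$, and set $R=\sum_{j\in A\setminus\{i\}}V_j$. Then $W_i\le Z+R$, and we apply Lemma~\ref{lem:point} to item $i$ with discount $1/2$. In both cases,
\[
p\le Z+Z\cdot\one[A\ne\emptyset]+2R+\sigma+\sum_jK_j(1/2).
\]
The value $v([n]\setminus(A\cup\{j\}))$ is independent of $x_j$ and is at most $Z$, with equality when $j\in A$. Therefore
\[
\E\big[Z\cdot\one[A\ne\emptyset]\big]\le\sum_j\Pr[j\in A]\,\E[Z]\le\epsilon\,\E[Z].
\]
An item $j\in A$ contributes to $R$ only if another item is worth at least $V_j$. By independence, \eqref{eq:sigma} and $t\ge2\sigma$,
\[
\E[R]\le\sum_j\E\left[\one[V_j>t]\cdot V_j\cdot\frac{\sigma}{V_j-\sigma}\right]\le2\epsilon\sigma .
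\]
By Lemma~\ref{lem:tail}, $\sum_j\E[K_j(1/2)]\le(2\ln2)\,\sigma$. Altogether, $\rev\le(1+\epsilon)\E[Z]+7\sigma$. Now~\eqref{eq:end-b} follows from Lemma~\ref{lem:Z}, because
\[
(1+\epsilon)(1+\ln2+\epsilon)\le1+\ln2+4\epsilon
\qquad\text{and}\qquad
\frac{2(1+\epsilon)^2}{\epsilon}\log_2\left(1+\frac1\epsilon\right)+7\le\frac{15}{\epsilon}\log_2\frac2\epsilon .
\]

For the converse, let $\eta\to0$ in part 1 of Theorem~\ref{thm:lower}.
\end{proof}

\section{Approximate Revenue Monotonicity}\label{sec:mono}

Say that $D^+$ \emph{dominates} $D$ if the two can be coupled so that $v^+(S)\ge v(S)$ for every set $S$. The argument of~\cite[Section 4.1]{RW} applies with $\sigma$ as the proxy for item pricing, and improves the factor $338$ proved there.

\begin{corollary}
If $D$ and $D^+$ are both subadditive over independent items and $D^+$ dominates $D$, then $\rev(D)\le4.9\,\rev(D^+)$.
\end{corollary}

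\begin{proof}
Domination gives $\brev(D)\le\brev(D^+)$, and we may assume that both are positive and finite. It also raises each function $r_i$ pointwise, so $\sigma(D)\le\sigma(D^+)$. By Lemma~\ref{lem:pricing}, $\sigma(D^+)\le\srev(D^+)$. Theorem~\ref{thm:main} then gives
\[
\rev(D)\le1.618\,\srev(D^+)+3.273\,\brev(D^+)\le4.9\,\rev(D^+). \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BILW} M.~Babaioff, N.~Immorlica, B.~Lucier and S.~M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. In \emph{FOCS}, 2014.

\bibitem{CCW} Y.~Cai, Z.~Chen and J.~Wu. Simultaneous auctions are approximately revenue-optimal for subadditive bidders. In \emph{FOCS}, 2023.

\bibitem{CDW} Y.~Cai, N.~R. Devanur and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.

\bibitem{CZ} Y.~Cai and M.~Zhao. Simple mechanisms for subadditive buyers via duality. In \emph{STOC}, 2017. arXiv:1611.06910.

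\bibitem{CHK} S.~Chawla, J.~D. Hartline and R.~Kleinberg. Algorithmic pricing via virtual valuations. In \emph{EC}, 2007.

\bibitem{CHMS} S.~Chawla, J.~D. Hartline, D.~L. Malec and B.~Sivan. Multi-parameter mechanism design and sequential posted pricing. In \emph{STOC}, 2010.

\bibitem{CMS} S.~Chawla, D.~L. Malec and B.~Sivan. The power of randomness in Bayesian optimal mechanism design. In \emph{EC}, 2010.

\bibitem{CM} S.~Chawla and J.~B. Miller. Mechanism design for subadditive agents via an ex ante relaxation. In \emph{EC}, 2016.

\bibitem{CTT} S.~Chawla, Y.~Teng and C.~Tzamos. Buy-many mechanisms are not much better than item pricing. In \emph{EC}, 2019. arXiv:1902.10315.

\bibitem{GH} Y.~Giannakopoulos and J.~Hahn. On the power of determinism in multi-item auctions. arXiv:2609.35711, 2026.

\bibitem{HN} S.~Hart and N.~Nisan. Approximate revenue maximization with multiple items. In \emph{EC}, 2012.

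\bibitem{HNroot} S.~Hart and N.~Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

\bibitem{HR} S.~Hart and P.~J. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics}, 10(3), 2015.

\bibitem{HJ} J.~Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Mathematica}, 52, 1974.

\bibitem{Huang} Y.~Huang. A Bulow--Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973, 2026.

\bibitem{JL} Y.~Jin and P.~Lu. Benchmark-tight approximation ratio of simple mechanism for a unit-demand buyer. In \emph{FOCS}, 2024. arXiv:2606.10169.

\bibitem{KN} M.~J. Klass and K.~Nowicki. An improvement of Hoffmann-J{\o}rgensen's inequality. \emph{Annals of Probability}, 28(2):851--862, 2000.

\bibitem{LY} X.~Li and A.~C.-C. Yao. On revenue maximization for selling multiple independently distributed items. \emph{Proceedings of the National Academy of Sciences}, 110(28), 2013.

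\bibitem{MS} W.~Ma and D.~Simchi-Levi. Reaping the benefits of bundling under high production costs. In \emph{AISTATS}, 2021.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.

\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.

\bibitem{Rub} A.~Rubinstein. On the computational complexity of optimal simple mechanisms. In \emph{ITCS}, 2016.

\bibitem{RW} A.~Rubinstein and S.~M. Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. In \emph{EC}, 2015. arXiv:1501.07637.

\bibitem{SC} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 12(4), 1984.

\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205, 1995.

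\end{thebibliography}

\end{document}
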